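\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\S}{\mathbb S}
\newcommand{\1}{\mathbf 1}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\te}{\theta}
\newcommand{\ze}{\zeta}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\udim}{\overline{\dim}\,}
\newcommand{\ldim}{\underline{\dim}\,}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
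\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{On optimal estimation of quadratic variation for multivariate symmetric stable processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $L$ be a symmetric $\be$-stable L\'evy process in $\R^d$, $\be\in(0,2)$, observed at the times $i/n$. The realised quadratic variation is known to estimate $[L]_1$ at the rate $(n/\log n)^{1/\be}$. We show that its optimality depends on the directional measure $H$ of $L$, and we find the sharp dimension thresholds that guarantee it. If the upper Hausdorff dimension of $H$ exceeds $d-5/2$, which is always the case for $d\le2$, no estimator has a better rate. For $d\ge3$ there are directional measures of dimension arbitrarily close to $d-5/2$ for which an estimator using $\be$ and $H$ removes the logarithm. The resulting rate $n^{1/\be}$ cannot be improved for any $H$. If the lower Hausdorff dimension of $H$ equals $d-1$, the realised quadratic variation and its eigenvalues are asymptotically efficient among all estimators. No smaller dimension guarantees efficiency of the realised quadratic variation. The efficiency theorem extends to integrals with respect to $L$ whose volatility is an invertible It\^o semimartingale independent of $L$.
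\end{abstract}

\section{Introduction} \label{sec1}

Estimation of quadratic variation is a basic problem of high frequency statistics. For a $d$-dimensional semimartingale $Y$ observed at the times $i/n$, $i=0,\ldots,n$, the standard estimator of $[Y]_1$ is the \textit{realised quadratic variation}
\[
[Y]_1^n:=\sum_{i=1}^n\left(Y_{i/n}-Y_{(i-1)/n}\right)\left(Y_{i/n}-Y_{(i-1)/n}\right)^\top .
\]
For It\^o semimartingales with a Brownian component its error has order $n^{-1/2}$, see \cite{JP12}, and there is an accompanying theory of lower bounds. Cl\'ement, Delattre and Gloter proved convolution theorems for integrated volatility \cite{CDG13} and for the sizes of finitely many jumps \cite{CDG14}. Jacod and Rei\ss{} \cite{JR14} studied minimax rates for the continuous part of the quadratic variation in the presence of jumps.

For processes of stable type the rate is faster and contains a logarithm. Rates of this form were found by Davis and Resnick \cite{DR86} for sample autocorrelations and by Jacod \cite{J04} for the Euler scheme. Diop, Jacod and Todorov \cite{DJT13} obtained the limit theorem for the realised quadratic variation in dimension one, and Heiny and Podolskij \cite{HP21} proved the multivariate version. To state it, let $L$ be a symmetric $\be$-stable L\'evy process in $\R^d$, $\be\in(0,2)$, with L\'evy measure
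\begin{equation} \label{repG}
G(dx)=\rho^{-1-\be}\,d\rho\,H(d\te),\qquad x=\rho\te .
\end{equation}
The \textit{directional measure} $H\ne0$ is a finite symmetric measure on the unit sphere $\S_d$ of $\R^d$. We write $x\odot y=xy^\top+yx^\top$ and
\[
\de_n:=(n/\log n)^{1/\be}.
\]

\begin{theo}[{\cite[Theorem 2.2]{HP21}}] \label{thHP}
The sequence $\de_n([L]_1^n-[L]_1)$ converges stably in law to $U_1$. Here $U$ is a matrix-valued symmetric $\be$-stable L\'evy process, independent of the original probability space, whose L\'evy measure $\nu_U$ is the image of $(2\be)^{-1}\rho^{-1-\be}d\rho\,H(d\te_1)H(d\te_2)$ under the map $(\rho,\te_1,\te_2)\mapsto\rho\,\te_1\odot\te_2$.
\end{theo}

\noindent
These results describe one estimator. They do not say whether the logarithm is unavoidable, or whether the limit $U_1$ can be improved. To our knowledge no lower bound for this problem has been published, even for $d=1$. The closest work is by Ivanovs and Podolskij \cite{IP20}, who analysed the conditional law, given the observations, of the supremum of a stable process. We take the same point of view: the law of $L$ is known, and the unknown is a functional of the path.

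We prove that the answers depend on the geometry of $H$, although the rate in Theorem \ref{thHP} does not. There are two dimension thresholds, and neither involves $\be$.
\begin{itemize}
\item \textit{The rate.} If $H$ has upper Hausdorff dimension greater than $d-5/2$, then $\de_n$ is the optimal rate. For every $d\ge3$ the number $d-5/2$ is sharp: arbitrarily close to it there are measures $H$ for which the optimal rate is $n^{1/\be}$. For $d\ge4$ this rate also occurs with $H$ carried by a smooth curve.
\item \textit{The limit law.} If $H$ has lower Hausdorff dimension $d-1$, the error of the realised quadratic variation is asymptotically independent of the entire sample. Hence this estimator is efficient. For every $d\ge2$ the number $d-1$ is sharp.
\end{itemize}

The mechanism is as follows. The logarithm comes from sampling intervals containing a jump $x$ and a much smaller jump $y$. Such an interval contributes an error $x\odot y$, and a number of order $\log n$ of dyadic values of $\|y\|/\|x\|$ contribute equally. The question is therefore whether $y$ can be recovered from $x+y$. In projective coordinates, one observes a point on the segment joining two independent $H$-distributed points and tries to find the segment. For $d=3$ and $H$ of dimension $a$, the unknowns have dimension $2a+1$ and the observation has dimension $2$. This suggests the threshold $a=1/2$. To prove the lower bound for arbitrary measures we use the radial projection theorem of Orponen, Shmerkin and Wang \cite{OSW24} and an $L^2$ argument for tubes in the style of C\'ordoba \cite{C77}. Higher dimensions follow by slicing. The efficiency proof uses averages of entropy over scales, a method developed by Hochman and Shmerkin \cite{HS12}.

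Section \ref{sec2} contains the notation and the main results. In Section \ref{sec3} we construct the estimator that removes the logarithm. The remaining proofs are in Section \ref{sec4}.

\section{The setting and main results} \label{sec2}

\subsection{Notation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product of vectors, and for the Frobenius norm and scalar product of matrices. We put $x^{\otimes2}=xx^\top$ and note that
\begin{equation} \label{odot}
\|x\odot y\|^2=2\|x\|^2\|y\|^2+2\langle x,y\rangle^2 .
\end{equation}
Positive constants $c,C$ may change from line to line and may depend on $d$, $\be$ and $H$.

The upper and lower Hausdorff dimensions of $H$ are
\[
\udim H=\inf\{\dim A:\ H(\S_d\setminus A)=0\},\qquad \ldim H=\inf\{\dim A:\ H(A)>0\},
\]
where $A$ is a Borel set and $\dim A$ is its Hausdorff dimension. They equal the $H$-essential supremum and infimum of $\liminf_{r\to0}\log H(B(\te,r))/\log r$, see \cite[Chapter 10]{F97}. A measure is \textit{$s$-Frostman} if all balls of radius $r$ have mass at most $Cr^s$. Thus $H$ has a non-zero $s$-Frostman restriction when $0<s<\udim H$. When $0<s<\ldim H$, such a restriction can be chosen with mass arbitrarily close to $H(\S_d)$. The \textit{$s$-energy} of a measure $\mu$ is $\iint\|u-v\|^{-s}\mu(du)\mu(dv)$.

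An \textit{estimator} $T_n$ is any measurable function of the observations. It may depend on $\be$ and $H$. Our lower bounds therefore hold in each fixed model, and they imply minimax lower bounds over any class of semimartingales containing that model.

\subsection{Optimal rates in the L\'evy case}

\begin{theo} \label{th1}
Let $\be\in(0,2)$.
\begin{itemize}
\item[(i)] Assume that $\udim H>d-5/2$, or that $H$ gives positive mass to a linear subspace of dimension at most two. Then there is a constant $C$ such that, for all estimators $T_n$ and all $\ep>0$,
\[
\limsup_{n\to\infty}\P\left(\de_n\|T_n-[L]_1\|\le\ep\right)\le C\ep^{\be/2}.
\]
\item[(ii)] For every $H$ the same conclusion holds with $n^{1/\be}$ in place of $\de_n$.
\end{itemize}
\end{theo}

\noindent
In particular, the realised quadratic variation is rate optimal for every $H$ when $d\le2$. This fails from dimension three onwards, and neither the threshold in (i) nor the rate in (ii) can be improved.

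\begin{theo} \label{th2}
Let $d\ge3$ and $s<d-5/2$. There is a directional measure $H$ with $\ldim H>s$, whose support spans $\R^d$, such that for every $\be\in(0,2)$ the estimator $\widehat T_n$ defined in \eqref{That} satisfies
\begin{equation} \label{fast}
\widehat T_n-[L]_1=O_\P(n^{-1/\be}).
\end{equation}
For $d\ge4$, \eqref{fast} also holds when $H$ is the symmetrised law of the direction of $(1,u,\ldots,u^{d-1})$, with $u$ uniform on $[0,1]$.
\end{theo}

\noindent
The estimator $\widehat T_n$ uses $\be$ and $H$. We do not treat adaptation to an unknown $H$, and we leave open whether Theorem \ref{th1}(i) holds at the endpoint $\udim H=d-5/2$.

\subsection{Efficiency and an extension to stochastic integrals}

We state the efficiency theorem for
\begin{equation} \label{X}
X_t=\int_0^t\si_{s-}\,dL_s .
\end{equation}
Here $\si$ is an $\R^{d\times d}$-valued It\^o semimartingale whose local characteristics are locally bounded, as in \cite[Proposition 2.6]{HP21}. That proposition gives, for every $H$, the stable convergence
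\begin{equation} \label{Xstab}
V_n:=\de_n\left([X]_1^n-[X]_1\right)\longrightarrow V:=\int_0^1\si_{s-}\,dU_s\,\si_{s-}^\top .
\end{equation}
We assume in addition that $\si$ is independent of $L$ and that $\inf_{s\le1}|\det\si_s|>0$ almost surely. The L\'evy case is $\si\equiv I_d$, $V=U_1$. Let $\cG_n$ be the $\si$-field generated by $(X_{i/n})_{i\le n}$ and the whole path of $\si$.

\begin{theo} \label{th3}
In this setting assume that $\ldim H=d-1$. Then, for every bounded continuous function $F$,
\[
\E[F(V_n)\mid\cG_n]\stackrel{\P}{\longrightarrow}\E[F(V)\mid\si].
\]
\end{theo}

\noindent
The assumption holds for every $H$ when $d=1$, and for every absolutely continuous $H$ in any dimension. No smoothness or positivity of the density is required. The next bound follows without any regularity condition on the competing estimators.

\begin{cor} \label{cor1}
Under the assumptions of Theorem \ref{th3}, let $f$ be a Borel map from the symmetric matrices to $\R^p$ which is almost surely continuously differentiable near $[X]_1$. Then, for all $\cG_n$-measurable $T_n$ and every closed convex set $B=-B$,
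\begin{equation} \label{anderson}
\limsup_{n\to\infty}\P\left(\de_n(T_n-f([X]_1))\in B\right)\le\P\left(Df([X]_1)V\in B\right).
\end{equation}
The estimator $f([X]_1^n)$ attains this bound whenever $\P(Df([X]_1)V\in\partial B)=0$.
\end{cor}

\begin{proof}
We have $\de_n(T_n-f([X]_1))=Df([X]_1^n)V_n+S_n+o_\P(1)$, where $S_n$ is $\cG_n$-measurable. Let $\kappa$ be the image under $Df([X]_1)$ of the conditional law of $V$ given $\si$. By Theorem \ref{th3}, the Prokhorov distance between $\kappa$ and the $\cG_n$-conditional law of $Df([X]_1^n)V_n$ tends to zero in probability. The random law $\kappa$ is symmetric stable. The LePage series with Gaussian multipliers represents it as a mixture of centred Gaussian laws, see \cite{ST94}. Anderson's inequality \cite{A55} thus gives $\kappa(B^\ep-z)\le\kappa(B^\ep)$ for all $z$, where $B^\ep$ is the $\ep$-neighbourhood of $B$. So the left side of \eqref{anderson} is at most $\E[\kappa(B^\ep)]+\ep$, and we let $\ep\to0$. The last assertion follows from \eqref{Xstab} and the delta method.
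\end{proof}

\noindent
The corollary applies to eigenvalues and to locally smooth choices of eigenvectors whenever $[X]_1$ has simple spectrum almost surely. In the L\'evy case this holds by \cite[Proposition 2.1]{HP21}, so the principal component estimators of \cite{HP21} are efficient when $\ldim H=d-1$. Our last result shows that the dimension in Theorem \ref{th3} cannot be lowered.

\begin{prop} \label{prop1}
Let $d\ge2$ and $s<d-1$. There is a directional measure $H$ with $\ldim H>s$ such that, for every $\be\in(0,2)$, there are estimators $T_n$ and $w>0$ with
\[
\limsup_{n\to\infty}\P\left(\de_n\|T_n-[L]_1\|\le w\right)>\P(\|U_1\|\le w).
\]
\end{prop}

\begin{rem}
(a) (Uniform case.) If $L$ is isotropic, the realised quadratic variation is efficient.\\
(b) (Independent components.) Here $H$ has atoms, so the rate $\de_n$ is optimal. For $d\ge2$ efficiency fails, since the off-diagonal entries of $[L]_1$ vanish and those of $U_1$ do not.\\
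(c) (Cantor measures on a conic.) Let $d=3$ and let $H$ be the symmetrised law of the direction of $(1,u,u^2)$, where $u$ has the Cantor distribution of dimension $a\in(0,1)$ defined in \eqref{cantor}. By Theorem \ref{th1} and the proof of Theorem \ref{th2}, the optimal rate is $\de_n$ for $a>1/2$ and $n^{1/\be}$ for $a<1/2$. \qed
\end{rem}

\section{A jump separation procedure} \label{sec3}

All jumps of $L$ lie in the closed symmetric cone $\cC=\{\rho\te:\rho\ge0,\ \te\in\supp H\}$. We estimate the second largest jump in an increment by the shortest vector of $\cC$ that brings the increment back close to $\cC$. Call $y$ \textit{admissible} for $z\in\R^d$ if
\[
y\in\cC,\qquad\|y\|\le\|z\|,\qquad\dist(z-y,\cC)\le\|y\|^{3/4}.
\]
Let $\widehat y(z)$ be the admissible vector of smallest norm, with ties broken lexicographically. Put $\widehat y(z)=0$ if there is none. With $Z_i=n^{1/\be}(L_{i/n}-L_{(i-1)/n})$ we define
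\begin{equation} \label{That}
\widehat T_n:=[L]_1^n-n^{-2/\be}\sum_{i=1}^n\left(Z_i\odot\widehat y(Z_i)+m_n\right),
\end{equation}
where the deterministic centring is
\[
m_n=\E\big[\ze\1_{\{\|\ze\|\le n^{1/\be}\}}\big],\qquad\ze=L_1^{\otimes2}-L_1\odot\widehat y(L_1)-[L]_1 .
\]
The following condition says that most sums of two jumps determine the smaller one in a stable way.

\medskip\noindent
\textbf{Condition (S).} There are $\ga,C>0$ with the following property. Let $0<r\le1$ and $\eta\ge r$. Outside a set of triples $(\te,\phi,\tau)\in\S_d^2\times[1,2]$ of measure at most $C\eta^\ga$ under $H(d\te)H(d\phi)d\tau$, all $x',y'\in\cC$ satisfy
\begin{equation} \label{S}
\|y'\|\le2r,\quad\|\te+r\tau\phi-x'-y'\|\le\eta r\quad\Longrightarrow\quad\|y'-r\tau\phi\|\le C\eta^\ga r .
\end{equation}

\begin{prop} \label{prop2}
Condition {\rm(S)} implies \eqref{fast} for every $\be\in(0,2)$.
\end{prop}

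\noindent
This is proved in Section \ref{secfast}. We now construct measures satisfying (S). As in Prony's method, we test sums of jumps against polynomials that vanish at some of the unknown parameters.

\begin{proof}[Proof of Theorem \ref{th2}]
\textit{Construction.} Fix $a\in(0,1/2)$ and an integer $q\ge2$. Let $(\omega_j)_{j\ge1}$ be independent fair bits and set
\begin{equation} \label{cantor}
u=(1-\la)\sum_{j\ge1}\omega_j\la^{j-1},\qquad\la=2^{-1/a}.
\end{equation}
The range of $u$ is a Cantor set $F\subset[0,1]$. Two points whose digits first differ at index $j$ are at a distance of order $\la^j$. Hence
\[
\psi_i(u)=\sum_{l\ge0}\omega_{q(l(d-3)+i)}\,2^{-l-1},\qquad i=1,\ldots,d-3,
\]
defines a H\"older continuous map $\psi$ on $F$. Put $\Gamma(u)=(1,u,u^2,\psi(u))$, omitting $\psi$ if $d=3$. Let $H$ be the symmetrised law of $\Gamma(u)/\|\Gamma(u)\|$.

The vector $\psi(u)$ is uniform on $[0,1]^{d-3}$ and independent of the digits whose index is not divisible by $q$. Confining $\Gamma(u)$ to a ball of radius $r$ confines $\psi(u)$ to such a ball and fixes the first $a\log_2(1/r)-C$ digits. So $H$ is Frostman with exponent $d-3+a(1-1/q)$, which exceeds $s$ for suitable $a$ and $q$.

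Suppose that $P(u)+\langle z,\psi(u)\rangle=0$ on $F$ for a polynomial $P$ and a vector $z$. Varying only the digits with index not divisible by $q$ shows that $P$ is constant, and then $z=0$ and $P=0$. Thus $\supp H$ spans $\R^d$.

\textit{Verification of {\rm(S)}.} We may assume that $\eta$ is small. Suppose the hypothesis of \eqref{S} holds, and write
\[
\te=\al\Gamma(u),\quad r\tau\phi=\varrho\Gamma(v),\quad x'=\al'\Gamma(u'),\quad y'=\varrho'\Gamma(v'),\qquad u,v,u',v'\in F.
\]
Here $c\le|\al|\le1$, $\varrho=\pm r\tau/\|\Gamma(v)\|$ and $|\varrho'|\le2r$. The first three coordinates give
\begin{equation} \label{prony}
|\al P(u)+\varrho P(v)-\al'P(u')-\varrho'P(v')|\le C\eta r
\end{equation}
for every monic polynomial $P$ of degree at most two with roots in $[0,1]$. Taking the single root $u'$ yields $|u-u'|\le Cr$.

Put $\ep=\eta^{(1-2a)/5}$. We discard the triples with $|u-v|\le\ep$, which have measure at most $C\ep^a$. Since $r\le\eta\le\ep^5$, every point within $Cr$ of $u$ is now at distance at least $\ep/2$ from $v$.

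Fix an $\eta r$-net of $F$ having at most $C\eta^{-a}$ points in each interval of length $r$, and an $\eta$-net of $F$ with at most $C\eta^{-a}$ points. Suppose that $|v-v'|\ge\ep^3$. Apply \eqref{prony} with roots $u',v'$, and replace these by the nearest points $u^*,v^*$ of the first and second net. This changes the expression by $O(\eta r)$, so
\[
|\al(u-u^*)(u-v^*)+\varrho(v-u^*)(v-v^*)|\le C\eta r,\qquad|u-u^*|\le Cr,\qquad|v-v^*|\ge\ep^3/2 .
\]
Given $\te,\phi,u^*,v^*$, this confines $\tau$ to an interval of length $C\eta\ep^{-4}$. There are at most $C\eta^{-2a}$ pairs $(u^*,v^*)$. We discard all these intervals, losing measure at most $C\eta^{1-2a}\ep^{-4}=C\ep$.

For the remaining triples we must have $|v-v'|<\ep^3$. Now \eqref{prony} with roots $u,u'$ gives $|\varrho-\varrho'|\ep^2\le Cr(\eta+\ep^3)$. Therefore
\[
\|y'-r\tau\phi\|\le Cr\ep+2r\|\Gamma(v)-\Gamma(v')\|,
\]
and (S) follows from the H\"older continuity of $\Gamma$.

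\textit{The smooth curve.} Let $d\ge4$, $F=[0,1]$, $\Gamma(u)=(1,u,\ldots,u^{d-1})$ and $\ep=\eta^{1/6}$. Discard only the triples with $|u-v|\le\ep$. Now \eqref{prony} also holds for cubics, and the roots $u,u',v'$ give $|v-v'|\le C\eta\ep^{-2}<\ep^3$. The previous paragraph applies unchanged. In both cases Proposition \ref{prop2} completes the proof.
\end{proof}

\section{Proofs} \label{sec4}

\subsection{Main decompositions}

We first describe a single rescaled sampling interval. Let $\si$ be a deterministic Borel function on $[0,1]$ with values in a compact set $\cK$ of invertible matrices. Constants may depend on $\cK$ but not otherwise on $\si$. Outside this subsection and Section \ref{seceff} we take $\si\equiv I_d$. Put
\[
Z=\int_0^1\si_s\,dL_s,\qquad Q=\sum_{s\le1}(\si_s\Delta L_s)^{\otimes2},\qquad\xi=Z^{\otimes2}-Q,
\]
and set $t_n=(n\log n)^{1/\be}$ and $\ell(t)=t^{-\be}\log t$. In the L\'evy case self-similarity gives independent copies $(Z_i,Q_i,\xi_i)$ of $(Z,Q,\xi)$ such that the $Z_i$ are the rescaled observations and
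\begin{equation} \label{scal}
[L]_1=n^{-2/\be}\sum_{i=1}^nQ_i,\qquad\de_n([L]_1^n-[L]_1)=t_n^{-1}\sum_{i=1}^n\xi_i .
\end{equation}

Let $J_1,J_2$ be the largest and second largest jumps of $L$ on $[0,1]$, in norm, and let $s_1,s_2$ be their times. With $b=H(\S_d)/\be$, the law of $(J_1,J_2)$ is
\begin{equation} \label{lawJ}
\1_{\{\|y\|<\|x\|\}}\,e^{-b\|y\|^{-\be}}\,G(dx)G(dy).
\end{equation}
Given these two jumps, the others form a Poisson process with intensity $ds\,G(dz)$ restricted to $\|z\|<\|J_2\|$. Let $W$ and $Q_W$ be their contributions to $Z$ and $Q$. Define
\[
M=\|W\|+(\tr Q_W)^{1/2},\qquad\Xi=\|J_1\|(1+M)^{16/9}+M^2+\|J_2\|^2 .
\]
Expanding $Z^{\otimes2}$ gives
\begin{equation} \label{dec}
\|\xi-(\si_{s_1}J_1)\odot(\si_{s_2}J_2)\|\le C\,\Xi .
\end{equation}

\begin{lem} \label{lemtail}
We have $\P(\Xi>t)\le Ct^{-\be}$ for $t>0$. As $t\to\infty$,
\[
\P(\|J_1\odot J_2\|>t)\sim\be\Lambda\,\ell(t),\qquad\Lambda:=\nu_U(\{z:\|z\|>1\}).
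\]
In particular, $\P(\|\xi\|>t)\le C\ell(t)$ for $t\ge2$.
\end{lem}

\begin{proof}
Condition on $J_1,J_2$ and put $\rho=\|J_2\|$. The moment formulae for Poisson integrals and the symmetry of $G$ bound the conditional fourth moment of $M$ by $C(\rho^{4-\be}+\rho^{4-2\be})$. Let $m\ge1$. If $\rho>m$, we can first remove the remaining jumps larger than $m$, which occur with probability at most $bm^{-\be}$. Markov's inequality then gives, for all $\rho$,
\[
\P(M>m\mid J_1,J_2)\le Cm^{-\be}\min\{1,(1+\rho)/m\}^{4-\be}.
\]
We integrate against \eqref{lawJ} and use $4>2\be$ to obtain
\[
\P(M>m,\ \|J_1\|>r)\le Cm^{-2\be}r^{-\be},\qquad\P(M>m)+\P(\|J_2\|>m)\le Cm^{-2\be}.
\]
Splitting according to $2^k\le1+M<2^{k+1}$ bounds the tail of the first term of $\Xi$ by $Ct^{-\be}\sum_{k\ge0}2^{(16/9-2)\be k}$. This proves the first claim. The second follows from \eqref{lawJ}, the definition of $\nu_U$ and
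\[
\iint_{\rho_2<\rho_1,\ \rho_1\rho_2>t}e^{-b\rho_2^{-\be}}(\rho_1\rho_2)^{-1-\be}d\rho_1d\rho_2=\frac{\ell(t)}{2\be}+O(t^{-\be}).
\]
The last claim follows from \eqref{odot} and \eqref{dec}.
\end{proof}

\subsection{Preliminary results}

The next lemma reduces lower bounds to one sampling interval. Put
\[
R(t)=\inf_g\P(\|Q-g(Z)\|>t),
\]
where the infimum is over all Borel maps.

\begin{lem} \label{lemLO}
For every estimator $T_n$ and $t>0$,
\[
\P\big(n^{2/\be}\|T_n-[L]_1\|\le t/2\big)\le(nR(t))^{-1/2}.
\]
\end{lem}

\begin{proof}
Independently for each $i$, let $Q_i'$ be a conditionally independent copy of $Q_i$ given $Z_i$. It can be written as a function of $Z_i$ and an independent uniform variable. Hence $p:=\P(\|Q_i-Q_i'\|>t)\ge R(t)$. The number $N$ of indices with $\|Q_i-Q_i'\|>t$ is binomial with parameters $n,p$.

Condition on all $Z_i$ and all unordered pairs $\{Q_i,Q_i'\}$. Then $T_n$ is fixed, and $\sum Q_i$ is a constant plus $\frac12\sum\pm(Q_i-Q_i')$ with independent fair signs. Kleitman's theorem \cite{K70} states that, for $N$ vectors of norm greater than $t$, at most $\binom N{\lfloor N/2\rfloor}$ of the signed sums lie in a given closed ball of radius $t$. The conditional probability of our event is thus at most $(N+1)^{-1/2}$. We conclude by Jensen's inequality and $\E[(N+1)^{-1}]\le(np)^{-1}$.
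\end{proof}

\noindent
We need the following form of the radial projection theorem, known as the thin tubes property.

\begin{theo}[{\cite[Section 2]{OSW24}}] \label{thOSW}
Let $0<\al<s\le1$. Let $\mu_1,\mu_2$ be $s$-Frostman probability measures on the unit disc of $\R^2$ which have disjoint supports and give zero mass to every line. Then there are a constant $C$ and a Borel set $E\subset\supp\mu_1\times\supp\mu_2$ with $\mu_1\otimes\mu_2(E)>0$ such that
\begin{equation} \label{tubes}
\mu_2(\{v\in T:(u,v)\in E\})\le C\de^\al
\end{equation}
whenever $u\in\supp\mu_1$, $\de>0$ and $T$ is the $\de$-neighbourhood of a line through $u$.
\end{theo}

\noindent
Finally, we introduce notation for scales. Let $\mu$ be a compactly supported probability measure on a Euclidean space, and let $D_k(u)$ be the dyadic cube of side $2^{-k}$ containing $u$. Put
\[
I_k(u)=\log_2\frac{\mu(D_k(u))}{\mu(D_{k+1}(u))}\ge0 .
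\]
We call $k$ \textit{$s$-good for $u$} if $\mu(D_{k+j}(u))\le2^{-sj}\mu(D_k(u))$ for all $j\ge0$. For a dyadic cube $D$ of side $2^{-k}$, let $D^*$ be the set of its points for which $k$ is $s$-good. The restriction of $\mu$ to $D^*$ gives mass at most $2^{-sj}\mu(D)$ to each dyadic cube of side $2^{-k-j}$. Summing over $j$ gives
\begin{equation} \label{energy}
\iint_{D^*\times D^*}\left(\frac{2^{-k}}{\|u-u'\|}\right)^{\al}\mu(du)\mu(du')\le C\mu(D)^2,\qquad0<\al<s .
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

\subsubsection{Recovering a segment from one of its points}

For a finite measure $\pi$ on pairs of points of the unit ball of $\R^N$, define
\[
e_k(\pi)=\inf_g\int\pi(du,dv)\int_1^2\min\left\{1,\big\|(\tau,v)-g\big(u+2^{-k}\tau(v-u)\big)\big\|\right\}d\tau ,
\]
where $g:\R^N\to\R\times\R^N$ is Borel. Set $e(\pi)=\liminf_{K\to\infty}K^{-1}\sum_{k=1}^Ke_k(\pi)$. Both quantities are increasing and homogeneous in $\pi$. We abbreviate $r=2^{-k}$ and $w=u+r\tau(v-u)$, and write $g_2$ for the $\R^N$-valued component of $g$.

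\begin{lem} \label{lemplane}
Let $\mu\ne0$ be a finite measure on the unit disc of $\R^2$. Suppose that $\mu$ has no atoms and charges a line, or that $\mu$ has finite $s$-energy for some $s>1/2$. Then $e(\1_{\{\|u-v\|\ge h\}}\,\mu\otimes\mu)>0$ for some $h>0$.
\end{lem}

\begin{proof}
In both cases $\mu$ has no atoms.

\textit{Step 1: measures charging a line.} Choose non-zero restrictions $\mu_1,\mu_2$ of $\mu$ on that line, with supports at distance $h>0$. For fixed $u,v$, the point $w$ has density at most $(rh)^{-1}$ on the line and lies within $4r$ of $u$. For every $u\in\supp\mu_1$ and every $g$ we thus have
\[
\int\mu_2(dv)\int_1^2\1_{\{\|v-g_2(w)\|<\ep\}}d\tau\le\frac8h\sup_z\mu_2(B(z,\ep)).
\]
The right side tends to zero with $\ep$. Hence $\inf_ke_k(\mu_1\otimes\mu_2)>0$.

\textit{Step 2: good scales.} Suppose now that $\mu$ charges no line and has finite $s$-energy, where we may take $s\in(1/2,1)$. Restrict $\mu$ to a set of positive measure on which its $s$-potential is bounded. Restricting further and normalising, we obtain $s$-Frostman probability measures $\mu_1,\mu_2\le C\mu$ with supports at distance $h>0$. Fix $1/2<\al<s'<s$, and let $\pi$ be the restriction of $\mu_1\otimes\mu_2$ to the set $E$ of Theorem \ref{thOSW}. Below, ``good'' means $s'$-good with respect to $\mu_1$.

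We use a variant of Pliss's lemma. Put $a_k=-\log_2\mu_1(D_k(u))-s'k$ and $b_k=\min_{j\ge k}a_j$. Then $b_k\ge(s-s')k-C$, and $b_1\le C$ for $\mu_1$-almost all $u$. If $k$ is not good, then $b_{k+1}=b_k$. If $k$ is good, then $b_{k+1}-b_k\le a_{k+1}-a_k\le I_k(u)$. Therefore
\[
(s-s')K-C\le\sum_{k=1}^KI_k(u)\1_{\{k\text{ is good for }u\}} .
\]
A square has four children, so $\mu_1(I_k>z)\le4\cdot2^{-z}$ and $\sup_k\int I_k^2d\mu_1<\infty$. Integration against $\pi$ and the Cauchy--Schwarz inequality give
\begin{equation} \label{good}
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\pi(k\text{ is good for }u)>0 .
\end{equation}

\textit{Step 3: an $L^2$ bound.} Fix a dyadic number $\ep\in(0,1)$ and let $r\le\ep$. For dyadic squares $D$ of side $r$ and $A$ of side $\ep$, let $f_{D,A}$ be the image of $\1_{\{u\in D^*,v\in A\}}\pi(du,dv)d\tau$ under $w$. We claim that these measures have densities satisfying
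\begin{equation} \label{L2}
\sum_A\|f_{D,A}\|_{L^2}^2\le Cr^{-2}\ep^{2\al-1}\mu_1(D)^2 .
\end{equation}

Take a dyadic number $\eta\le\ep$ and two pairs $(u,v),(u',v')\in E\cap(D^*\times A)$ with $u\ne u'$. Let $\de$ be the smallest dyadic number which is at least $\eta$ and at least the sine of the angle between $v-u$ and $v'-u'$. Since both segments have length at least $h$, we have $\de\le C\ep$.

The set of $(\tau,\tau')$ with $\|w-w'\|\le r\eta$ has area at most $C\eta^2/\de$. Indeed, $w$ must be within $r\eta$ of the line $u'v'$, which confines $\tau\in[1,2]$ to an interval of length $C\eta/\de$. Then $\tau'$ is confined to an interval of length $C\eta$.

If this set is non-empty, $u'$ is within $5r\de$ of the line $uv$. Hence $v$ is within $10r\de/\|u-u'\|$ of the line $uu'$. Also, $v'$ is within $2\de$ of the line through $u'$ parallel to $v-u$. We apply \eqref{tubes} first to $v'$ and then to $v$, and sum over the dyadic values of $\de$. This gives
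\[
\sum_Af_{D,A}\otimes f_{D,A}(\|w-w'\|\le r\eta)\le C\sum_{\de\le C\ep}\frac{\eta^2}{\de}\,\de^\al\iint_{D^*\times D^*}\left(\frac{r\de}{\|u-u'\|}\right)^\al\mu_1(du)\mu_1(du').
\]
By \eqref{energy} and $2\al>1$, the right side is at most $C\eta^2\ep^{2\al-1}\mu_1(D)^2$. So \eqref{L2} holds for the convolutions of the $f_{D,A}$ with the uniform law on a disc of radius $r\eta/2$. Letting $\eta\to0$ proves the claim.

\textit{Step 4: conclusion.} If $\|v-g_2(w)\|<\ep$, then $v$ lies in one of at most nine squares $A$ determined by $w$. All $f_{D,A}$ are supported within $4r$ of $D$. The triples $(u,v,\tau)$ for which $k$ is good and $\|v-g_2(w)\|<\ep$ therefore have measure at most
\[
9\sum_D\int\max_Af_{D,A}(w)\,dw\le Cr\sum_D\Big(\sum_A\|f_{D,A}\|_{L^2}^2\Big)^{1/2}\le C\ep^{\al-1/2}.
\]
Thus $e_k(\pi)\ge\ep\,(\pi(k\text{ is good for }u)-C\ep^{\al-1/2})$ for all large $k$. For small $\ep$, \eqref{good} yields $e(\pi)>0$.
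\end{proof}

\begin{lem} \label{lemgeo}
Let $\mu\ne0$ be a finite measure on the unit ball of $\R^N$. Suppose that $\mu$ has an atom, or charges a line, or that $N\ge2$ and $\mu$ has finite $s$-energy for some $s>N-3/2$. Then $e(\mu\otimes\mu)>0$.
\end{lem}

\begin{proof}
If $\mu$ has an atom, restrict to the case where $u$ and $v$ both equal it. Then $w$ does not depend on $\tau$, and the inner integral defining $e_k$ is at least $1/4$. The remaining cases with a charged line or with $N=2$ follow from Lemma \ref{lemplane}.

Let $N\ge3$. We use the sliced measures of \cite[Chapter 10]{M95}. For a subspace $\mathcal V$ of dimension $N-2$, with orthogonal projection $P_{\mathcal V}$, and for almost every $p\in\mathcal V$, the measure $\mu_{\mathcal V,p}$ is the weak limit of $(2\eta)^{2-N}\mu|_{\{\|P_{\mathcal V}u-p\|\le\eta\}}$ as $\eta\to0$. It is carried by the plane $P_{\mathcal V}^{-1}(p)$. Since $\mu$ has finite $(N-2)$-energy, almost all its projections are absolutely continuous \cite[Theorem 9.7]{M95}. For these $\mathcal V$ we have $\mu=\int\mu_{\mathcal V,p}\,dp$, with $dp$ a suitably normalised Lebesgue measure. For Borel $F\ge0$,
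\begin{equation} \label{slice}
\iint\left(\iint F\,d\mu_{\mathcal V,p}\,d\mu_{\mathcal V,p}\right)dp\,d\mathcal V\le C\iint\frac{F(u,v)}{\|u-v\|^{N-2}}\,\mu(du)\mu(dv),
\end{equation}
where $d\mathcal V$ is the invariant probability measure. To see this for continuous $F$, use Fatou's lemma to bound the left side by
\[
\liminf_{\eta\to0}\,(2\eta)^{2-N}\iiint\1_{\{\|P_{\mathcal V}(u-v)\|\le\eta\}}F(u,v)\,d\mathcal V\,\mu(du)\mu(dv).
\]
The integral of the indicator over $\mathcal V$ is at most $C(\eta/\|u-v\|)^{N-2}$ by \cite[Lemma 3.11]{M95}. Both sides of \eqref{slice} define finite measures, so the inequality extends to Borel $F$.

Taking $F=\|u-v\|^{-(s-N+2)}$ shows that almost every slice has finite energy of order $s-N+2>1/2$. The slices are non-zero on a set of positive measure. Choose $g_k$ attaining $e_k(\mu\otimes\mu)$ up to $2^{-k}$, and let $F_K(u,v)$ be the average over $k\le K$ of the corresponding inner integrals. Lemma \ref{lemplane}, applied inside each plane, gives
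\[
\liminf_{K\to\infty}\iint F_K(u,v)\|u-v\|^{N-2}\,d\mu_{\mathcal V,p}\,d\mu_{\mathcal V,p}>0
\]
for almost every non-zero slice. By \eqref{slice} and Fatou's lemma, $e(\mu\otimes\mu)=\liminf_K\iint F_K\,d\mu\,d\mu>0$.
\end{proof}

\subsubsection{The risk in one sampling interval}

We apply Lemma \ref{lemLO} with $t=2\ep t_n$ for (i) and with $t=2\ep n^{1/\be}$ for (ii). It then suffices to show, for large $t$, that $R(t)\ge c\,\ell(t)$ in case (i) and $R(t)\ge ct^{-\be}$ in case (ii). Let $(Z^0,Q^0)$ be the contribution to $(Z,Q)$ of the jumps of norm at most one. It is independent of the larger jumps.

\textit{Part (i).} After a rotation, use the coordinates $x=\rho(1,u)$, $\rho>0$, $u\in\R^{d-1}$. The measure $G$ dominates $\rho^{-1-\be}d\rho\,\mu(du)$ for some $\mu$ satisfying the hypotheses of Lemma \ref{lemgeo} with $N=d-1$. Indeed, the chart is locally bi-Lipschitz on the sphere and maps two-dimensional subspaces to lines. Also, a compactly supported Frostman measure has finite energies of all smaller orders. Write $e_k=e_k(\mu\otimes\mu)$ and $e=e(\mu\otimes\mu)>0$, and put $\eta=e/(2\mu(\R^N)^2)$.

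Consider the event that there are exactly two jumps of norm greater than one, namely
\[
x=S(1-r\tau)(1,u),\qquad y=Sr\tau(1,v),\qquad\tau\in[1,2),\quad S^2r\ge At .
\]
Here $r=2^{-k}$ and $k_0\le k\le\log_2t$, and the constants $A>1$ and $k_0\ge2$ are chosen below. These restrictions imply $\|x\|,\|y\|>1$. The events are disjoint for different $k$. On each of them the pair has law $e^{-b}G(dx)G(dy)$, which dominates
\begin{equation} \label{twojump}
c\,r^{-\be}S^{-1-2\be}\,dS\,d\tau\,\mu(du)\mu(dv).
\end{equation}
Moreover,
\[
Z=S(1,w)+Z^0,\qquad Q=S^2(1,w)^{\otimes2}-x\odot y+Q^0 .
\]
The first column of $(x\odot y)/(S^2r)$ is $\tau(1-r\tau)(2,u+v)=\tau(2,w+v)+O(r)$.

Fix $g$ and $k$. The last formula provides a function of $(w,S,Z^0,Q^0)$ which is within $C(A^{-1}+r)$ of $(\tau,v)$ whenever $\|Q-g(Z)\|\le t$. Choose $A$ and $k_0$ so that this error is at most $\eta$. For fixed $(S,Z^0,Q^0)$, the definition of $e_k$ shows that the error exceeds $\eta$ on a set of triples $(u,v,\tau)$ of measure at least $e_k-e/2$. The integral of $r^{-\be}S^{-1-2\be}$ over $S^2r\ge At$ equals $(At)^{-\be}/(2\be)$. By \eqref{twojump},
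\[
R(t)\ge ct^{-\be}\sum_{k_0\le k\le\log_2t}(e_k-e/2)\ge c\,\ell(t)
\]
for large $t$.

\textit{Part (ii).} We may replace $\R^d$ by the span of $\supp H$. The characteristic function of $Z^0$ is then positive and at most $\exp(-c\|z\|^\be)$ for $\|z\|\ge1$. So $Z^0$ has a continuous density, bounded below on a ball $B(0,2h)$.

Consider the event that there is exactly one jump $\rho\te$ of norm greater than one, and that $\rho\ge At$. Fix $g$ and put $\widetilde g=(\tr g)_+^{1/2}$. For a large constant $A$, the inequalities $\|Q-g(Z)\|\le t$ and $\tr Q^0\le t$ imply
\begin{equation} \label{rho}
|\rho-\widetilde g(Z)|<h/2 .
\end{equation}
For fixed $\te$, the values $(\rho,z)$ and $(\rho+h,z-h\te)$ of $(\rho,Z^0)$ give the same $Z$. Hence \eqref{rho} fails for at least one of them. For $\rho\in[At,2At]$ and $\|z\|\le h$, the density at both points is at least $ct^{-1-\be}$. So, with probability at least $ct^{-\be}$, our event occurs and \eqref{rho} fails. By independence, the part of the event on which $\tr Q^0>t$ has probability $o(t^{-\be})$. Thus $R(t)\ge ct^{-\be}$ for large $t$. \qed

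\subsection{Proof of Proposition \ref{prop2}} \label{secfast}

We have $n^{2/\be}(\widehat T_n-[L]_1)=\sum_{i=1}^n(\ze_i-m_n)$, with independent copies $\ze_i$ of $\ze=\xi-Z\odot\widehat y$, where $\widehat y=\widehat y(Z)$. It suffices to prove that $\P(\|\ze\|>t)\le Ct^{-\be}$. Indeed, the sum of the terms truncated at $n^{1/\be}$ then has variance $O(n^{2/\be})$. There are $O_\P(1)$ other terms, and their maximum norm is $O_\P(n^{1/\be})$.

By \eqref{dec} and $\|(Z-J_1)\odot J_2\|\le C\Xi$,
\[
\|\ze\|\le C\Xi+2\Pi,\qquad\Pi:=\|Z\|\,\|\widehat y-J_2\|.
\]
We distinguish three cases, each excluding the previous ones.

\textit{Case 1: $\|J_1\|\le8(\|J_2\|+M)$.} Since $\|\widehat y\|\le\|Z\|$, we have $\Pi\le C(\|J_2\|+M)^2\le C\Xi$. In the other two cases $\|J_2\|\le\|Z\|\le2\|J_1\|$.

\textit{Case 2: $\|J_2\|\le(1+M)^{4/3}$.} A multiple of $J_1$ of norm $(\|J_2\|+M)^{4/3}$ is admissible unless this norm exceeds $\|Z\|$. Either way, $\|\widehat y\|\le(\|J_2\|+M)^{4/3}\le C(1+M)^{16/9}$. Again $\Pi\le C\Xi$.

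\textit{Case 3: $\|J_2\|>(1+M)^{4/3}$.} Now $J_2$ is admissible. Hence $\|\widehat y\|\le\|J_2\|$, and some $x'\in\cC$ satisfies $\|J_1+J_2-x'-\widehat y\|\le2\|J_2\|^{3/4}$. Write
\[
J_1=\rho\te,\qquad J_2=\rho r\tau\phi,\qquad r=2^{-k},\quad k\ge1,\quad\tau\in[1,2),\qquad v=\rho^2r .
\]
Note that $vr>1/4$. For each $k$, the law \eqref{lawJ} is dominated by $v^{-1-\be}dv\,H(d\te)H(d\phi)d\tau$.

After division by $\rho$, the hypothesis of \eqref{S} holds with $\eta$ equal to $r+4(vr)^{-1/8}$ rounded up to a power of two. This $\eta$ is bounded. We always have $\Pi\le Cv$, and outside the exceptional set of (S) we have $\Pi\le Cv\eta^\ga$. For fixed $k$ and $v$, the triples $(\te,\phi,\tau)$ that allow $\Pi>t$ thus have measure at most
\[
C\1_{\{Cv>t\}}\left(\eta^\ga+(v\eta^\ga/t)^{\be/2}\right)\le C\1_{\{Cv>t\}}(v/t)^{\be/2}\eta^{\ga\be/2}.
\]
The probability that Case 3 occurs and $\Pi>t$ is therefore at most
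\[
C\int_{t/C}^\infty(v/t)^{\be/2}v^{-1-\be}\sum_{k\ge1:\ v2^{-k}>1/4}\left(2^{-k}+(v2^{-k})^{-1/8}\right)^{\ga\be/2}dv .
\]
The sum is bounded by two geometric series, uniformly in $v$. So this probability is at most $Ct^{-\be}$, and Lemma \ref{lemtail} completes the proof. \qed

\subsection{Proof of Theorem \ref{th3}} \label{seceff}

Assume that $\ldim H=d-1$. Let $\nu$ be the normalised restriction of $G$ to $\{1\le\|x\|<2\}$, and let $\nu_A$ be its image under a matrix $A$. We first show that, at most scales, halving the second jump hardly changes the law of the sum.

\begin{lem} \label{lemTV}
Let $\cK'$ be a compact set of invertible matrices, and put
\[
\vartheta_k=\sup_{A\in\cK'}\|\nu*\nu_{2^{-k}A}-\nu*\nu_{2^{-k-1}A}\|_{\rm TV}.
\]
Then $K^{-1}\sum_{k=1}^K\vartheta_k\to0$.
\end{lem}

\begin{proof}
\textit{Step 1: almost all scales are good.} We use $I_k$ and good scales with respect to $\nu$. For $\nu$-almost all $x$,
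\begin{equation} \label{exact}
-l^{-1}\log_2\nu(D_l(x))\to d\qquad\text{as }l\to\infty .
\end{equation}
The lower bound follows from $\nu(B(x,r))\le CrH(B(x/\|x\|,Cr))$. The upper bound follows from the Borel--Cantelli lemma, since the cubes of side $2^{-l}$ and mass below $2^{-(d+\ep)l}$ have total mass at most $C2^{-\ep l}$.

The number $d-\int I_kd\nu\ge0$ is the average, over cubes of side $2^{-k}$, of the relative entropy of the conditional law on the $2^d$ children with respect to the uniform law. Its Ces\`aro means tend to zero by \eqref{exact} and Fatou's lemma. Pinsker's inequality and $(\log_2(2^dp))_+\le C|p-2^{-d}|$ give $\int(d-I_k)_+d\nu\le C(d-\int I_kd\nu)^{1/2}$. Hence the Ces\`aro means of $\int(d-I_k)_+d\nu$ also tend to zero.

Fix $\ep>0$. If $k\le K$ is not $(d-\ep)$-good for $x$, then $\sum_{k\le i<l}(d-I_i(x))>\ep(l-k)$ for some $l>k$. For $K\ge K_0(x)$, \eqref{exact} excludes $l>2K$. By the one-sided maximal inequality, the number of such $k$ is then at most $\ep^{-1}\sum_{i<2K}(d-I_i(x))_+$. Consequently,
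\begin{equation} \label{allgood}
\frac1K\sum_{k=1}^K\nu(k\text{ is not }(d-\ep)\text{-good})\to0 .
\end{equation}

\textit{Step 2: Fourier decay.} Fix $\eta>0$. Choose $\nu'$ with $\|\nu-\nu'\|_{\rm TV}\le\eta$ which is the product of a smooth radial density, compactly supported in $(1,2)$, and a restriction $H'$ of $H$. For $d\ge2$ we take $H'$ to be $(d-3/2)$-Frostman. For a unit vector $e$, the band $\{\te:|\langle\te,e\rangle|\le\de\}$ is covered by $C\de^{2-d}$ balls of radius $\de$. So its $H'$-mass is at most $C\de^{1/2}$, a bound which is trivial for $d=1$. It follows that
\[
|\widehat{\nu'}(z)|\le C\int(1+|\langle z,\te\rangle|)^{-1}H'(d\te)\le C\|z\|^{-1/2}.
\]

\textit{Step 3: smoothing.} Fix an integer $m\ge1$, and let $\la$ be Lebesgue measure on $[0,1)^d$. Consider measures $\kappa$ on this cube with total mass at least $1-\ep$, which give mass at most $2^{-(d-\ep)j}$ to each dyadic cube of side $2^{-j}$, $j\ge0$. Any sequence of such measures with $\ep\to0$ converges weakly to $\la$. Their $(d-1/2)$-energies are bounded, which means that $\int|\widehat\kappa(z)|^2\|z\|^{-1/2}dz\le C$, see \cite[Chapter 12]{M95}.

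By Step 2, uniformly in $A\in2^{-m}\cK'\cup2^{-m-1}\cK'$, the frequencies $\|z\|>R$ contribute $O(R^{-1/2})$ to $\|(\kappa-\la)*\nu'_A\|_{L^2}^2$. The contribution of $\|z\|\le R$ tends to zero with $\ep$. Since the supports are bounded, we can fix $\ep>0$ such that $\|(\kappa-\la)*\nu_A'\|_{\rm TV}\le\eta$ for all such $\kappa$ and $A$. Therefore
\[
\|\kappa*\nu_A-\la\|_{\rm TV}\le3\eta+C2^{-m},
\]
with $C$ independent of $\eta$ and $m$.

We apply this to $\nu(D)^{-1}\nu|_{D^*}$, rescaled to the unit cube, for each dyadic cube $D$ of side $2^{-k}$ with $\nu(D^*)\ge(1-\ep)\nu(D)>0$. Here $D^*$ refers to $(d-\ep)$-good scales. The mass left out is at most $\ep^{-1}\nu(k\text{ is not good})$. Thus
\[
\vartheta_{k+m}\le C(\eta+2^{-m})+2\ep^{-1}\nu(k\text{ is not good}).
\]
We use \eqref{allgood} and then let $\eta\to0$ and $m\to\infty$.
\end{proof}

\begin{lem} \label{lemind}
Put $q_t(Z)=\P(\|\xi\|>t\mid Z)$. Then $\E[q_t(Z)^2]=o(\ell(t))$ as $t\to\infty$, uniformly over deterministic $\si$ with values in $\cK$.
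\end{lem}

\begin{proof}
Fix $\al>0$ and let $B=\{z:q_t(z)>\al\}$. By Lemma \ref{lemtail},
\[
\P(Z\in B)\le C\ell(t)/\al,\qquad\E[q_t(Z)^2]\le C\al\ell(t)+\P(\|\xi\|>t,\ Z\in B).
\]
It suffices to show that the last probability is $o(\ell(t))$.

For $j>l\ge0$, let $E_{j,l}=\{2^j\le\|J_1\|<2^{j+1},\ 2^l\le\|J_2\|<2^{l+1}\}$ and
\[
p_{j,l}=\P\left(2^j\si_{u}x+2^l\si_{v}y+Z\in B\right).
\]
Here $x,y$ have law $\nu$, the times $u,v$ are uniform on $[0,1]$, and these variables and $Z$ are independent. Since $\P(\|J_1\|\ge2^l)\le b2^{-\be l}$, the Mecke formula for Poisson processes gives
\begin{equation} \label{mecke}
\P(E_{j,l},\ Z\in B)=b^2(1-2^{-\be})^2\,2^{-\be(j+l)}\left(p_{j,l}+O(2^{-\be l})\right).
\end{equation}
Let $\Sigma_N\le N$ be the sum of $p_{j,l}$ over $j+l=N$, $j>l\ge0$. Summing \eqref{mecke} yields
\[
\Sigma_N\le C+C2^{\be N}\ell(t)/\al .
\]
Take $\cK'=\{A_1^{-1}A_2:A_1,A_2\in\cK\}$ in Lemma \ref{lemTV}. Then $|p_{j,l}-p_{j,l-1}|\le\vartheta_{j-l}$ for $l\ge1$, so
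\[
\Sigma_N\le\Sigma_{N-1}+1+\sum_{k\le N}\vartheta_k=\Sigma_{N-1}+o(N).
\]
Let $N=\lfloor\log_2t\rfloor+i$ for a fixed integer $i$. For each fixed $m\ge1$ the last two displays give
\[
\Sigma_N\le\Sigma_{N-m}+o(\log t)\le\left(C\al^{-1}2^{\be(i-m)}+o(1)\right)\log t .
\]
As $m$ is arbitrary, $\Sigma_N=o(\log t)$.

If $\|J_2\|<1$ or $\|J_2\|>\|J_1\|/2$, then $\|J_1\|\|J_2\|\le2\Xi$. By \eqref{dec}, the event $\{\|\xi\|>t\}$ is thus contained in the union of $\{\Xi>ct\}$ and the events $E_{j,l}$ with $2^{j+l}\ge ct$. Hence
\[
\P(\|\xi\|>t,\ Z\in B)\le Ct^{-\be}+C\sum_{N:\ 2^N\ge ct}2^{-\be N}\Sigma_N=o(\ell(t))
\]
by dominated convergence. All bounds were uniform in $\si$.
\end{proof}

\noindent
We now prove the theorem. Condition on the path of $\si$, whose range lies in a compact set of invertible matrices. As in \eqref{scal}, $V_n=t_n^{-1}\sum\xi_i$. The pairs $(Z_i,\xi_i)$ are independent, and each has the form studied above with a rescaled piece of this path. For a fixed matrix $A$,
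\[
\E\big[e^{\mathrm i\langle A,V_n\rangle}\mid\cG_n\big]=\prod_{i=1}^n\varphi_i,\qquad\varphi_i=\E\big[e^{\mathrm i\langle A,\xi_i\rangle/t_n}\mid Z_i\big].
\]
The factors are independent and bounded by one in modulus. So, for any $\ep\in(0,1)$, the variance of the product is at most
\[
\sum_{i=1}^n\E|\varphi_i-1|^2\le C\sum_{i=1}^n\left(\E\big[\min\{\ep,\|\xi_i\|/t_n\}^2\big]+\E\big[\P(\|\xi_i\|>\ep t_n\mid Z_i)^2\big]\right).
\]
Since $n\ell(\ep t_n)\to\ep^{-\be}/\be$, Lemmas \ref{lemtail} and \ref{lemind} bound this by $C\ep^{2-\be}+o(1)$. The variance therefore tends to zero. Integrating over $\si$, we obtain
\[
\E\big[e^{\mathrm i\langle A,V_n\rangle}\mid\cG_n\big]-\chi_n\to0\quad\text{in }L^2,\qquad\chi_n:=\E\big[e^{\mathrm i\langle A,V_n\rangle}\mid\si\big].
\]

It remains to show that $\chi_n\to\chi:=\E[e^{\mathrm i\langle A,V\rangle}\mid\si]$ in $L^2$. The stable convergence \eqref{Xstab} gives $\E[\chi_n\overline\chi]\to\E|\chi|^2$. Now take a copy $L'$ of $L$, independent of $(L,\si)$, and apply \eqref{Xstab} in dimension $2d$ to $(L,L')$ with volatility $\mathrm{diag}(\si,\si)$. The two diagonal blocks of the limiting L\'evy process have no common jumps, so they are independent copies of $U$. With $V_n'$ denoting the error for $\int\si_{s-}dL'_s$, it follows that
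\[
\E|\chi_n|^2=\E\big[e^{\mathrm i\langle A,V_n-V_n'\rangle}\big]\to\E|\chi|^2 .
\]
Hence $\chi_n\to\chi$ in $L^2$. The conditional characteristic functions thus converge in probability at every $A$, and the conditional form of L\'evy's continuity theorem completes the proof. \qed

\subsection{Proof of Proposition \ref{prop1}}

\textit{The measure.} Fix $\ep\in(0,1/6)$. Let $u_1=\sum_{j\ge1}\omega_j2^{-j}$, where $\omega_j=0$ if $p<j\le(1+3\ep)p$ for some $p\in\{1,2,4,\ldots\}$, and the other digits are independent fair bits. Independently, let $u_2,\ldots,u_{d-1}$ be independent and uniform on $[0,1]$. Let $H$ be the symmetrised law of the direction of $(1,u_1,\ldots,u_{d-1})$. At most $6\ep k$ of the first $k$ digits are prescribed. Hence $\ldim H\ge d-1-6\ep$, which exceeds $s$ for small $\ep$.

\textit{The estimator.} Write $t=t_n$, and let $p$ be the power of two in $[\frac14\log_2t,\frac12\log_2t)$. Let $e_j$ be the unit vector in the direction $(-j2^{-p},1,0,\ldots,0)$, $0\le j\le2^p$. Let $e(z)$ be the first $e_j$ minimising $|\langle z,e_j\rangle|$. Define $\Psi(z)=\langle z,e(z)\rangle\,z\odot e(z)$ if
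\begin{equation} \label{window}
2^{(1+\ep)p}\le\|z\|^2/t\le2^{(1+2\ep)p}
\end{equation}
and $\|z\|\,|\langle z,e(z)\rangle|>t$. Put $\Psi(z)=0$ otherwise. Set $T_n=[L]_1^n-n^{-2/\be}\sum_i\Psi(Z_i)$. Then $\de_n(T_n-[L]_1)=t^{-1}\sum_i\xi_i^*$, with independent copies $\xi_i^*$ of $\xi^*=\xi-\Psi(Z)$.

\textit{The error in one interval.} Let $h=(\log n)^{-1/(2\be)}$. By Lemma \ref{lemtail} we may discard an event of probability $o(1/n)$ and assume that $\Xi\le ht$ and $\|J_1\|\|J_2\|\le t/h$. Then $\xi=J_1\odot J_2+o(t)$. Here and below the $o(t)$ terms are uniform.

Suppose that $Z$ or $J_1$ satisfies \eqref{window}. Then $\|Z\|\sim\|J_1\|$, and
\[
\|Z-J_1\|/\|J_1\|\le Ch^{-1}2^{-(1+\ep)p}=o(2^{-p}).
\]
Because of the prescribed zeros, one $e_j$ satisfies $|\langle J_1,e_j\rangle|\le C2^{-(1+3\ep)p}\|J_1\|$. All others satisfy $|\langle J_1,e_j\rangle|\ge c2^{-p}\|J_1\|$. So $e=e(Z)$ is the former vector, and $\|J_1\|\,|\langle J_1,e\rangle|=o(t)$. It follows that
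\begin{equation} \label{normal}
\|Z\|\langle Z,e\rangle=\|J_1\|\langle J_2,e\rangle+o(t).
\end{equation}
If $\Psi(Z)\ne0$, then $\xi^*=J_1\odot(J_2-\langle J_2,e\rangle e)+o(t)$, and \eqref{odot} gives
\begin{equation} \label{shrink}
\|\xi^*\|=\left(\|J_1\odot J_2\|^2-2\|J_1\|^2\langle J_2,e\rangle^2\right)^{1/2}+o(t).
\end{equation}
In all cases, therefore, $\|\xi^*\|\le\|J_1\odot J_2\|+o(t)$.

Choose $c_0>0$ such that two independent copies of $u_1$ differ by more than $c_0$ with positive probability. Consider the event that the $u_1$-coordinates of $J_1$ and $J_2$ differ by more than $c_0$, and
\[
2^{(1+\ep)p+1}\le\|J_1\|^2/t\le2^{(1+2\ep)p-1},\qquad wt<\|J_1\odot J_2\|\le(1+c_1)wt .
\]
On this event $|\langle J_2,e\rangle|\ge c\|J_2\|$. Take $c_1$ small and $w_0$ large. For $w\ge w_0$ and large $n$, \eqref{normal} gives $\Psi(Z)\ne0$, and \eqref{shrink} gives $\|\xi^*\|\le wt$. The stated ranges imply $1<\|J_2\|<\|J_1\|$ for large $n$. By \eqref{lawJ}, the event has probability at least $cp(wt)^{-\be}\ge cw^{-\be}/n$, with $c$ independent of $w$. Together with Lemma \ref{lemtail}, this shows that for some $\Lambda'\in(0,\Lambda)$,
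\begin{equation} \label{lighter}
\limsup_{n\to\infty}n\P(\|\xi^*\|>wt_n)\le\Lambda'w^{-\be},\qquad w\ge w_0 .
\end{equation}

\textit{Conclusion.} By \eqref{normal}, outside the discarded event, $\Psi(Z)\ne0$ implies $t\le\|\Psi(Z)\|\le C\|J_1\|\|J_2\|$. So the correction has $O_\P(1)$ non-zero terms, of maximum norm $O_\P(t)$. Hence $t_n^{-1}\sum_i\xi_i^*$ is tight.

Let $U^*$ be a subsequential limit. It is infinitely divisible, and by \eqref{lighter} its L\'evy measure gives mass at most $\Lambda'w^{-\be}$ to $\{\|z\|>w\}$ for $w\ge w_0$. Thus $\|U^*\|$ is stochastically dominated by the sum of a variable with all moments finite and a compound Poisson variable with this Pareto L\'evy tail. Consequently, $\limsup_{w\to\infty}w^\be\P(\|U^*\|\ge w)\le\Lambda'$. On the other hand, $w^\be\P(\|U_1\|>w)\to\Lambda$ by \cite[Theorem 4.4.8]{ST94}. For large $w$ we get $\P(\|U^*\|<w)>\P(\|U_1\|\le w)$, and the portmanteau theorem proves the proposition. \qed

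\end{document}
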